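\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\spn}{span}

\title{Statistical and Computational Complexities Beyond Homogeneity:\\
Fast Gradient Methods Require Ellipsoidal Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak step size gradient descent reaches the statistical radius of a singular
model in logarithmically many iterations when the level sets of the population
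loss are nearly round. We determine all shapes of level sets that allow a
deterministic first-order method to converge at this speed, up to
polylogarithmic factors. The shape is an arbitrary symmetric convex body, known
up to a rotation and a polylogarithmic distortion. We prove that
polylogarithmically many gradients suffice if and only if the body is within a
polylogarithmic factor of an ellipsoid whose axes, apart from polylogarithmically
many exceptions, take a bounded number of lengths. Whenever this holds, a single
method built from Polyak steps reaches the statistical radius in
polylogarithmically many iterations, without knowing the shape or the optimal
value. The proof rests on a notion of spectrum for convex bodies. We illustrate
the theory with sums of coordinate powers and with a generalized linear model
having several orders of degeneracy.
\end{abstract}

\section{Introduction}
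Many estimators are computed by applying a gradient method to
\[
 \min_{\theta\in\R^d} f_n(\theta),
\]
where $f_n$ is an empirical loss built from $n$ observations. Its population
counterpart $f$ is minimized at the true parameter $\theta^*$. The computation
is finished once the iterates are within the statistical radius of $\theta^*$,
the distance at which the difference between $f_n$ and $f$ starts to dominate. A
gradient typically costs $O(nd)$ operations. Estimation therefore takes nearly
linear time when the number of gradients is polylogarithmic in $n$, and we would
like this to hold even when $d$ and the condition number are powers of $n$.

\medskip\noindent\textbf{Complexity under homogeneity:}
Ren, Cui, Atsidakou, Sanghavi and Ho~\cite{Ren} proved that the Polyak step
size~\cite{Polyak} needs only $O(\log n)$ iterations in singular models where a
fixed step size needs polynomially many. They assume that the smoothness and
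\L{}ojasiewicz exponents of $f$ agree, which makes every sublevel set comparable
to a Euclidean ball. They leave the inhomogeneous case open. The unmodified
Polyak step size does not settle it, since its worst-case complexity is linear
in the condition number already for quadratics in the plane~\cite{He}.

\medskip\noindent\textbf{Complexity beyond homogeneity:}
Several other geometries are known to be easy. Conjugate gradients are fast on
quadratics with a few eigenvalue clusters and a few outliers~\cite{AL}; see
\cite{DEM} for recent lower bounds. Kelner et al.~\cite{Kelner} extend the
cluster phenomenon, with a nearly matching lower bound, to sums of smooth
strongly convex functions on unknown orthogonal subspaces. Davis, Drusvyatskiy
and Jiang~\cite{DDJ} interleave short steps with Polyak steps to obtain nearly
linear convergence under fourth-order growth; see also~\cite{DD}. Cutting planes
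handle every convex loss in low dimension~\cite{NY}.

Each of these results treats one prescribed class, and none says which other
geometries are easy. There are many candidates. If a norm is known together with
its orientation, mirror descent works well for a large family of non-Euclidean
norms~\cite{NY,SST}. An adaptive method, however, is not told the orientation.
We ask for which shapes such a method can be fast.

\medskip\noindent\textbf{Contribution.}
We answer this question for all symmetric convex bodies.
Table~\ref{tab} places the answer next to earlier results.
\begin{enumerate}
\item \textbf{Fast convergence forces an ellipsoid.} Suppose that some
deterministic method, tailored to a body $K$, halves the loss with
polylogarithmically many gradients on all convex losses polylogarithmically
comparable to a rotation of $\|\cdot\|_K$. Then $K$ is polylogarithmically close
to an ellipsoid with boundedly many axis lengths and polylogarithmically many
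exceptional axes (Theorem~\ref{thm:structure}). Clusters and outliers, the two
classical explanations for the speed of conjugate gradients, are thus the only
possible explanations in this model.
\item \textbf{Polyak steps are universal.} For every such geometry, a nested
Polyak step size method reaches the statistical radius with polylogarithmically
many evaluations (Theorem~\ref{thm:rate}). Hence this one method is fast whenever
a method designed for the particular shape is fast
(Theorem~\ref{thm:universal}). It needs neither smoothness nor separability, and
its guarantee holds for the last iterate.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Geometry of the loss & Evaluations\\
\midrule
Polyak step size \cite{Ren} & round level sets & $O(\log n)$\\
Big and little steps \cite{Kelner} & $k$ smooth, well-conditioned orthogonal parts & $O(\log^k n)$\\
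Short and Polyak steps \cite{DDJ} & smooth, fourth-order growth & $O(\log^2 n)$\\
Nested Polyak (Theorem~\ref{thm:rate}) & near an ellipsoid, few clusters and outliers & $\polylog n$\\
Any deterministic (Theorem~\ref{thm:structure}) & every other symmetric convex shape & not $\polylog n$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of accuracy $n^{-\Theta(1)}$ when the dimension and the
aspect ratios are at most polynomial in $n$. The last row allows a
polylogarithmic distortion of the shape.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:main} gives the assumptions and the main results, and
Section~\ref{sec:examples} applies them to two examples. The main proofs are in
Section~\ref{sec:proofs}, followed by a discussion in
Section~\ref{sec:discussion}. The examples are verified in the Appendix.

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$ and its unit ball is $\B$. A \emph{body} is a
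compact convex set $K=-K\subset\R^d$ with nonempty interior. Its norm is
$\|\cdot\|_K$ and its polar is $K^\circ$. When $r\B\subset K\subset R\B$, we put
\[
 L=\lceil\log_2(dR/r)\rceil+20 .
\]
A \emph{scale} is an integer power of two. The letters $C,c$ denote positive
universal constants that may change between occurrences. At a nonsmooth point,
$\nabla f$ denotes any subgradient.

\section{Geometry of Fast Gradient Methods}\label{sec:main}
We state the assumptions in Section~\ref{sec:assumptions}, identify the shapes
that admit a fast method in Section~\ref{sec:structure}, and give a method for
all of them in Section~\ref{sec:rate}.

\subsection{Assumptions}\label{sec:assumptions}
Throughout, $f:\R^d\to\R$ is convex with minimizer $\theta^*$, and
$S_\Delta=\{\theta: f(\theta)\le f(\theta^*)+\Delta\}$. Fix levels
$0<\Delta_n\le\Delta_0$ and a number $\kappa\ge1$.
\begin{itemize}
\item[(G.1)] (Shape) For each $\Delta\in[\Delta_n,\Delta_0]$ there is a body
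$K_\Delta$ with $r\B\subset K_\Delta\subset R\B$ such that
\[
 \|\theta-\theta^*\|_{K_\Delta}\le1,\qquad
 \|\nabla f(\theta)\|_{K_\Delta^\circ}\le\kappa\Delta
 \qquad\text{for all }\theta\in S_\Delta .
\]
\end{itemize}
The setting of~\cite{Ren} is the case where $K_\Delta$ is a ball of radius of
order $\Delta^{1/(\alpha+2)}$. In general, (G.1) asks only for approximate
symmetry and moderate growth. Indeed, suppose that
$\theta^*\pm2x\in S_{\kappa\Delta}$ whenever $\theta^*+x\in S_\Delta$. Then both
inequalities hold for the convex hull of $\pm(S_\Delta-\theta^*)$.
\begin{itemize}
\item[(G.2)] (Stability) The function $f_n-f$ is continuously differentiable,
\[
 \sup_{\theta\in S_\Delta}\|\nabla (f_n-f)(\theta)\|_{K_\Delta^\circ}\le\Delta/256
 \qquad\text{for all }\Delta\in[\Delta_n,\Delta_0],
\]
and $f_n>f_n(\theta^*)+\Delta_0/2$ outside $S_{\Delta_0}$.
\end{itemize}
The sample loss need not be convex. The last condition only localizes the
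problem. The set $S_{\Delta_n}$ plays the role of the statistical radius. For
instance, suppose that $K_\Delta$ has radius $O(\Delta^{1/(\alpha+2)})$ and, as
in~\cite{Ren}, that the gradient error within distance $\rho$ of $\theta^*$ is
$O(\rho^\gamma\varepsilon(n,\delta))$ with $\gamma\le\alpha$. Then the displayed
bound holds down to a level at which $S_{\Delta_n}$ has radius
$O(\varepsilon(n,\delta)^{1/(\alpha+1-\gamma)})$, which is the radius found there.

To measure the difficulty of a shape, let $\mathcal F(K,\kappa)$ be the class of
convex functions satisfying
\[
 \|U(\theta-\theta^*)\|_K\le f(\theta)\le\kappa\|U(\theta-\theta^*)\|_K
 \qquad\text{for all }\theta\in\R^d,
\]
for some $\theta^*$ and some orthogonal matrix $U$. A query returns the value of
$f$ and a subgradient. We write $\Q(K,\kappa)$ for the least number of queries
with which a deterministic method can output a point with $f(\theta)\le f(0)/2$,
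for every $f\in\mathcal F(K,\kappa)$. The method may depend on $K$ and $\kappa$
and may use unlimited computation. The oracles for $f$ and $f^p$ are equivalent,
so degree one is only a normalization.

Finally, we call $K$ \emph{$(k,m,D)$-ellipsoidal} if there is a centered
ellipsoid $E$ with $E/D\subset K\subset E$ whose semi-axes, after at most $m$ of
them are discarded, take at most $k$ distinct lengths.

\subsection{Shapes that admit a fast method}\label{sec:structure}
A general body has no eigenspaces. As a substitute, for $b>0$ we define
\[
 \cC_b=b^{-1}K\cap bK^\circ
 =\{e:\ \|e\|_K\le1/b,\ \|e\|_{K^\circ}\le b\}.
\]
Since $\|e\|^2\le\|e\|_K\|e\|_{K^\circ}$, we have $\cC_b\subset\B$. If $K$ is an
ellipsoid, the unit vectors of $\cC_b$ are its principal directions with
semi-axis $b$. For an integer $M\ge1$, we call a scale $b$ \emph{$M$-thick} if
every subspace of codimension at most $M$ contains a vector of $\cC_b$ of
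Euclidean length at least $1/(100L)$. Other scales are \emph{thin}. Thick scales
play the role of eigenvalues of high multiplicity.

Our first lemma shows that a fast method leaves room for few thick scales.

\begin{lemma}\label{lem:thick}
Let $\kappa\ge L^{20}$ and $A\ge1$, and suppose that $\Q(K,\kappa)\le\kappa^A$.
Put $k=\lceil2A\rceil+1$ and $M=(k+3)(\lfloor\kappa^A\rfloor+2)$, and let $G$ be
the scale in $[\kappa,2\kappa)$. Then the $M$-thick scales are covered by at most
$k$ intervals $[s,Gs)$, where each $s$ is a scale.
\end{lemma}

The proof is in Section~\ref{sec:proof-thick}. The second lemma is purely
geometric and is proved in Section~\ref{sec:proof-ellipsoid}.

\begin{lemma}\label{lem:ellipsoid}
Suppose that the $M$-thick scales of $K$ are covered by at most $k$ intervals
$[s,Gs)$, where each $s$ and $G\ge2$ are scales. Then $K$ is
$(k,m,D)$-ellipsoidal with $m\le(k+1)(GML)^C$ and $D\le(GML)^{C(k+1)}$.
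\end{lemma}

The parameters of Lemma~\ref{lem:thick} satisfy $k\le2A+2$ and
$GML\le\kappa^{CA}$. The two lemmas therefore give our main result.

\begin{theorem}\label{thm:structure}
Let $K$ be any body, let $\kappa\ge L^{20}$ and let $A\ge1$. If
$\Q(K,\kappa)\le\kappa^A$, then $K$ is
$(2A+2,\ \kappa^{CA},\ \kappa^{CA^2})$-ellipsoidal.
\end{theorem}

\noindent\textbf{Comparing to John's theorem:}
Every body is within a factor $\sqrt d$ of an ellipsoid, and this is sharp.
Theorem~\ref{thm:structure} shows that the existence of a fast algorithm improves
the factor to a power of $\kappa$, which need only be polylogarithmic in $d$ and
$R/r$. It also forces the axes to cluster.

\subsection{Convergence rate of the nested Polyak method}\label{sec:rate}
The nested Polyak method works in epochs, each of which lowers the current level
by a factor $3/4$. Within an epoch, it runs damped Polyak steps and averages the
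tangent planes that they visit. The average has a small slope, so it supports
longer Polyak steps, and the construction is repeated once for each cluster of
axes. Between two clusters, the slope can be reduced at a geometric rate. If this
reduction stalls, the method has found an exceptional direction and stretches
the space along it. Section~\ref{sec:proof-rate} specifies the method and proves
the following bound.

\begin{theorem}\label{thm:rate}
Assume {\rm(G.1)} and {\rm(G.2)}, with every $K_\Delta$ being
$(k,m,D)$-ellipsoidal. Let $f_n(\theta_n^0)\le f_n(\theta^*)+\Delta_0/4$. Given
$\Delta_0,r,R,\kappa,k,m,D$, the nested Polyak method produces iterates with
\[
 f(\theta_n^t)-f(\theta^*)\le\max\{(3/4)^t\Delta_0,\ \Delta_n\}
 \qquad\text{for all }t\ge0 .
\]
Each epoch $\theta_n^t\mapsto\theta_n^{t+1}$ uses at most
$(m+1)^2(\kappa DL)^{C(k+1)}$ evaluations of $f_n$ and $\nabla f_n$, and
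$O(d(m+1)(L+\log D))$ arithmetic operations per evaluation.
\end{theorem}

The lengths, multiplicities and directions of the axes are unknown, and they may
change with $\Delta$. The method also needs neither $\min f_n$ nor $\Delta_n$.
Combining the two theorems gives the characterization.

\begin{theorem}\label{thm:universal}
{\rm(a)} Assume {\rm(G.1)} and {\rm(G.2)} with $\kappa\ge L^{20}$, and initialize
as in Theorem~\ref{thm:rate}. If $A\ge1$ and $\Q(K_\Delta,\kappa)\le\kappa^A$ for
all $\Delta\in[\Delta_n,\Delta_0]$, then the iterates of the nested Polyak method
enter $S_{\Delta_n}$ within $\kappa^{CA^3}\log(2\Delta_0/\Delta_n)$ evaluations
and stay there.

\smallskip\noindent
{\rm(b)} Let $K^{(n)}$ be bodies whose dimensions and ratios $R/r$ are at most
$n^{O(1)}$. As $n\to\infty$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Q(K^{(n)},\log^{21}n)\le\polylog n$;
\item[\rm(ii)] $K^{(n)}$ is $(O(1),\polylog n,\polylog n)$-ellipsoidal;
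\item[\rm(iii)] for every fixed $a\ge0$, the nested Polyak method halves each loss
in $\mathcal F(K^{(n)},\log^an)$ with $\polylog n$ evaluations.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proof-universal}.

\section{Examples}\label{sec:examples}
We give one example on each side of the characterization. Both are verified in
Appendix~\ref{app}.

\subsection{Sums of coordinate powers}
The loss $\sum_i\theta_i^4$ is homogeneous in the sense of~\cite{Ren}, but with
constants that depend on $d$. Its level sets are $\ell_4$ balls. When the
coordinates are unknown, no method removes this dependence.

\begin{corollary}\label{cor:lp}
Fix $p>2$, and let $K$ be the unit ball of $\ell_p^d$, with $r=1$ and
$R=d^{1/2-1/p}$. For all large $d$, we have $\Q(K,L^{20})\ge d^{c(1/2-1/p)}$.
\end{corollary}

Thus convex losses within a polylogarithmic factor of a rotation of
$\sum_i|\theta_i|^p$ need polynomially many gradients. In contrast,
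$\|\theta\|^p$ is on the easy side.

\subsection{Generalized linear model}
Let $P_1,\dots,P_k$ be orthogonal projections with sum $I_d$, and let
$q_1,\dots,q_k\le q$ be positive integers. We observe $n$ independent copies of
\[
 Y=\sum_{j=1}^k(X^\top P_j\theta^*)^{q_j}+\varepsilon,
\]
where $X\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,1)$ are
independent. Let $f_n$ be half the mean squared residual, and consider the
singular point $\theta^*=0$. The case $k=1$ is treated in~\cite{Ren}. When the
$q_j$ differ, the loss is inhomogeneous.

\begin{corollary}\label{cor:glm}
There is a constant $C'$ depending only on $k$ and $q$ with the following
property. Let $\delta\in(0,1/2)$, $n\ge C'd^{2q}/\delta$ and
$\|\theta_n^0\|\le1$. With probability at least $1-\delta$, all iterates produced
after the first $(\log n)^{C'}$ evaluations satisfy
\[
 \|P_j(\theta_n^t-\theta^*)\|\le
 C'\Big(\frac{d+\log(1/\delta)}{n}\Big)^{1/(2q_j)},\qquad j=1,\dots,k .
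\]
\end{corollary}

Each block is estimated at its own rate, although the method is not given the
projections $P_j$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:thick}}\label{sec:proof-thick}
We use a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. If the
conclusion fails, greedy covering yields thick scales $b_0>\dots>b_k$ with
$b_{j-1}/b_j\ge G$. Since $\cC_b\subset\min\{R/b,b/r\}\B$, there are at most $2L$
thick scales, so $k\le2L$. Put
\[
 \Lambda=100L,\qquad q=\lceil\sqrt\kappa\rceil,\qquad T=\lfloor\kappa^A\rfloor+2 .
\]
From $\kappa\ge L^{20}$ and $L\ge20$ we get
\begin{equation}\label{eq:params}
 T\le q^k,\qquad G^2\ge16kq,\qquad 11k^2q\Lambda^2\le\kappa .
\end{equation}
We may assume that the method makes $T$ queries $\theta_1,\dots,\theta_T$, that
$\theta_1=0$, and that $\theta_T$ is its output. We construct
$f\in\mathcal F(K,\kappa)$ with $f(\theta_t)\ge f(0)>0$ for all $t$, which is a
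contradiction.

\paragraph{A tree of directions:}
Take the complete $q$-ary tree of depth $k$ with root $o$, and number its leaves
from left to right. Write $|u|$ for the depth of a node $u$. Let $\cD_t$ be the
set of all left siblings of nodes on the path from $o$ to leaf $t$, and let
$\cA_t$ be the union of $\cD_t$ with that path. Then $|\cD_t|\le kq-1$ and
$|\cA_t|\le kq+1$. Nodes will receive orthonormal vectors $e_u$ satisfying
\begin{equation}\label{eq:eigen}
 \|e_u\|_K\le\Lambda/b_{|u|},\qquad\|e_u\|_{K^\circ}\le\Lambda b_{|u|}.
\end{equation}
Put $c_u(x)=\ip{e_u}{x}/b_{|u|}$. Then $|c_u(x)|\le\Lambda\|x\|_K$ and
$\|\ip{e_u}{x}e_u\|_K\le\Lambda|c_u(x)|$. Let $s_u(x)=\ip{h_u}{x}$ be the sum of
$c_v(x)$ over the nodes $v$ on the path from $o$ to $u$, endpoints included. Let
$\Pi_t$ be the orthogonal projection onto $\spn\{e_u:u\in\cA_t\}$. Define the
seminorm
\begin{equation}\label{eq:Ft}
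 F_t(x)=\|x-\Pi_tx\|_K+2\Lambda W_t(x),\qquad
 W_t(x)=|s_t(x)|+\sum_{u\in\cD_t}|s_u(x)-s_t(x)| .
\end{equation}
By \eqref{eq:params} and \eqref{eq:eigen},
\begin{equation}\label{eq:Fupper}
 F_t(x)\le\big(1+(kq+1)\Lambda^2+4kq(k+1)\Lambda^2\big)\|x\|_K\le\kappa\|x\|_K .
\end{equation}

\paragraph{The oracle:}
First choose $e_o$. We build a linear isometry $U$ step by step. Before step $t$,
its range is the span of vectors $z_s,g_s$ with $s<t$. Step $t$ has three parts.
\begin{enumerate}
\item Extend $U$ to $\theta_t$. To do so, map the component of $\theta_t$
orthogonal to the current domain to a vector $\zeta_t$ of equal length that is
orthogonal to the current range and to all $e_u$ chosen so far. Put
$z_t=U\theta_t$ and $x_t=b_0e_o+z_t$.
\item Choose the missing vectors $e_u$ on the path to leaf $t$. They satisfy
\eqref{eq:eigen} and are orthogonal to each other and to all vectors
$z_s,g_s,e_v$ defined so far.
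\item Take $g_t\in\partial F_t(x_t)$ and extend $U$ so that its range contains
$g_t$. Return the value $\max_{s\le t}\ip{g_s}{x_t}$ and the vector $U^{-1}g_s$,
where $s$ is the smallest maximizer.
\end{enumerate}
Each choice is subject to at most $(k+3)T=M$ linear constraints. Thickness, which
also implies $d>M$, makes all choices possible. Since $F_t$ is a seminorm, we
have $\ip{g_t}{\cdot}\le F_t$, with equality at $x_t$.

We claim that
\begin{equation}\label{eq:span}
 \Pi_tz_t\in\spn\{h_u:u\in\cD_t\}.
\end{equation}
The vector $z_t$ is a combination of $\zeta_1,\dots,\zeta_t$ and
$g_1,\dots,g_{t-1}$, and each $\zeta_s$ is orthogonal to every $e_u$. Fix $s<t$.
A node of $\cA_t$ either lies in $\cA_s$ or receives its vector after step $s$.
Hence $\Pi_tg_s=\Pi_t\Pi_sg_s$. By \eqref{eq:Ft}, $\Pi_sg_s$ is a combination of
the $h_u$ with $u\in\cD_s\cup\{s\}$. Each such $u$ equals or descends from some
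$u'\in\cD_t$, and then $\Pi_th_u=h_{u'}$. This proves \eqref{eq:span}.

\paragraph{Consistency of the answers:}
We next show that
\begin{equation}\label{eq:consistent}
 F_t(x_t)\ge\max\{2\Lambda,\|x_t\|_K\},\qquad
 F_t(x_t)\ge F_{t'}(x_t)\quad\text{for }t<t'\le T .
\end{equation}
All functions below are evaluated at $x_t$. Let $v_0,\dots,v_k$ be the path to
leaf $t$, and put
\[
 \gamma_j=c_{v_j}(z_t),\qquad \Gamma_i=\sum_{j\ge i}|\gamma_j|,\qquad
 \Sigma_i=\sum_{u\in\cD_t,\ |u|>i}|c_u| .
\]
The coefficient of $h_u$ in \eqref{eq:span} is $b_{|u|}^2c_u$. Therefore
$\gamma_j=\sum_{u\in\cD_t,\,|u|>j}c_ub_{|u|}^2/b_j^2$, and
\begin{equation}\label{eq:small}
 \Gamma_i\le2G^{-2}\Sigma_i\le\Sigma_i/(8kq).
\end{equation}
Moreover, $s_t=1+\sum_j\gamma_j$, and $s_u-s_t=c_u-\sum_{j\ge|u|}\gamma_j$ for
$u\in\cD_t$. It follows that
\[
 W_t\ge1+\Sigma_0-kq\Gamma_0\ge1+\tfrac78\Sigma_0,\qquad
 \|\Pi_tx_t\|_K\le\Lambda(1+\Sigma_0+\Gamma_0)\le2\Lambda W_t .
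\]
This gives the first part of \eqref{eq:consistent}.

For the second part, let $i$ be the first depth at which the paths to $t$ and
$t'$ differ. The set $\cA_t\setminus\cA_{t'}$ consists of the nodes of $\cA_t$ of
depth greater than $i$. The nodes of $\cA_{t'}\setminus\cA_t$ receive their
vectors after step $t$, so $c_u=0$ for them. Thus
\[
 \|x_t-\Pi_{t'}x_t\|_K\le\|x_t-\Pi_tx_t\|_K+\Lambda(\Sigma_i+\Gamma_i),
 \qquad s_{t'}=s_{v_{i-1}},\qquad |s_{t'}-s_t|\le\Gamma_i .
\]
Now pass from $W_t$ to $W_{t'}$. The first term, and each term with $u\in\cD_t$
and $|u|\le i$, grows by at most $\Gamma_i$. The new term $u=v_i$ equals
$|\gamma_i|$, and the other new terms vanish. Each term with $u\in\cD_t$ and
$|u|>i$ disappears, and it was at least $|c_u|-\Gamma_i$. By \eqref{eq:small},
\[
 W_t-W_{t'}\ge\Sigma_i-(kq+1)\Gamma_i\ge\tfrac34\Sigma_i
 \ge\tfrac12(\Sigma_i+\Gamma_i),
\]
which completes the proof of \eqref{eq:consistent}.

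Finally, extend $U$ to an orthogonal matrix, put $\theta^*=-b_0U^{-1}e_o$, and
define
\[
 f(\theta)=\max\Big\{\|U(\theta-\theta^*)\|_K,\
 \max_{s\le T}\ip{g_s}{U(\theta-\theta^*)}\Big\}.
\]
By \eqref{eq:Fupper}, $f\in\mathcal F(K,\kappa)$. By \eqref{eq:consistent},
$f(\theta_t)=\max_{s\le t}\ip{g_s}{x_t}$, so every answer was a correct value and
subgradient of $f$. Also $f(\theta_t)\ge2\Lambda=F_1(x_1)=f(0)$, as required.
\qed

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}\label{sec:proof-ellipsoid}
Let $T_2(K)$ be the Gaussian type 2 constant of $K$. This is the least $\tau$
such that $\E\|\sum_iZ_ix_i\|_K^2\le\tau^2\sum_i\|x_i\|_K^2$ for all finite
families $(x_i)$, where the $Z_i$ are independent standard normal variables. We
use Kwapie\'n's theorem~\cite{Kwapien,TJ} in the following form: every body $K$
admits a centered ellipsoid $E$ with
\begin{equation}\label{eq:kwapien}
 E/\big(T_2(K)T_2(K^\circ)\big)\subset K\subset E .
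\end{equation}
The main task is to show that a run of thin scales, however long, contributes
only a factor $(ML)^C$ to $T_2(K)$.

\paragraph{A spectral decomposition:}
Let $p_b(z)$ be the minimizer of $\|z-x\|^2+b^2\|x\|_K^2$ over $x$. The map $p_b$
is odd. The optimality condition at $x=p_b(z)$ reads
\begin{equation}\label{eq:optimal}
 \|z-x\|_{K^\circ}=b^2\|x\|_K,\qquad \ip{z-x}{x}=b^2\|x\|_K^2 .
\end{equation}
Together with comparison against the points $0$ and $z$, this gives
\begin{equation}\label{eq:prox}
 \|p_b(z)\|\le\|z\|,\qquad
 \|p_b(z)\|_K\le\min\{\|z\|_K,\|z\|/b\},\qquad
 \|z-p_b(z)\|\le b\|z\|_K .
\end{equation}
From \eqref{eq:optimal} and \eqref{eq:prox} we obtain
\begin{equation}\label{eq:piece}
 p_b(z)-p_{2b}(z)\in3\|z\|\,\cC_b .
\end{equation}
Telescoping such differences is the device behind the fundamental lemma of real
interpolation~\cite{BL}.

\paragraph{Covering a run of thin scales:}
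Put $\eta=1/(100L)$. If $b$ is thin, there is a subspace $V$ of codimension at
most $M$ with $\cC_b\cap V\subset\eta\B$. Let $\pi$ be the quotient map modulo
$V$. By the volume bound, $\pi\cC_b$ is covered by at most $(3/\eta)^M$ sets
$\pi x_i+\eta\pi\cC_b$ with $x_i\in\cC_b$. So for each $x\in\cC_b$ there are an
index $i$ and a point $y\in\cC_b$ with $x-x_i-\eta y\in3\cC_b\cap V$. In
particular $\|x-x_i\|\le4\eta$.

Call $[b_1,b_2)$ a \emph{gap} if $b_1<b_2\le2^Lb_1$ are scales and all scales in
the interval are thin. Put
\[
 H=(3/\eta)^{ML},\qquad N=\lfloor L\log_2H\rfloor+1,\qquad P=(500NL)^2 .
\]
Summing \eqref{eq:piece} over a gap and using $12\eta L\le1/8$, we find that for
every $\rho>0$,
\begin{equation}\label{eq:cover}
 \{p_{b_1}(z)-p_{b_2}(z):\|z\|\le\rho\}
 \text{ is covered by at most $H$ balls of radius }\rho/8 .
\end{equation}

\begin{lemma}\label{lem:split}
Let $[b_1,b_2)$ be a gap with $b_2\ge P^2b_1$, and put $b=b_2/P$. There is a
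subspace $V$ of dimension less than $N$ such that
\[
 b\,\cC_b\subset N(K\cap V)+32N(K\cap b_1\B)+\tfrac1{12L}(K\cap b\B).
\]
\end{lemma}

\begin{proof}
Put $\rho_t=2^{-t}b$ and $\sigma_t=\sum_{s<t}2\rho_s/b_2\le4/P\le1$. We show by
induction that $K\cap b\B$ is covered by at most $H^t$ sets
$x_0+\rho_t\B+\sigma_tK$ with $x_0\in2K$, for all $t$ up to the first one with
$\rho_t<32b_1$. For $t=0$, take $x_0=0$.

Suppose that $\rho_t\ge32b_1$, and fix one of the sets. Write each of its points
$x\in K\cap b\B$ as $x=x_0+z+y$, with $\|z\|\le\rho_t$ and $\|y\|_K\le\sigma_t$.
Then $\|z\|_K\le4$. Split these points into at most $H$ groups, according to a
ball in \eqref{eq:cover} that contains $p_{b_1}(z)-p_{b_2}(z)$. In each group
choose a point $x'=x_0+z'+y'$, and take the new center
$x_0'=x_0+z'=x'-y'\in2K$. For $x$ in that group, \eqref{eq:prox} gives
\[
 \big\|(z-p_{b_2}(z))-(z'-p_{b_2}(z'))\big\|\le8b_1+\rho_t/4\le\rho_{t+1},
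 \qquad \|p_{b_2}(z)-p_{b_2}(z')\|_K\le2\rho_t/b_2 .
\]
Hence $x-x_0'=z-z'+y\in\rho_{t+1}\B+\sigma_{t+1}K$, which completes the
induction. It stops at some $t\le L$. Since $b\,\cC_b\subset K\cap b\B$, the set
$b\,\cC_b$ is covered by fewer than $2^N$ translates of
\[
 X=32b_1\B+(4/P)K .
\]

Next we use the dissociated set argument of additive combinatorics~\cite{TV}.
Given $x_1,\dots,x_N\in b\,\cC_b$, two of the $2^N$ averages
$N^{-1}\sum_i\pm x_i$ lie in the same translate. So some nontrivial combination
of the $x_i$ with coefficients in $\{0,\pm1\}$ lies in $NX$. Choose a maximal
list in $b\,\cC_b$ that has no such combination, and let $V$ be its span. The
list has fewer than $N$ members. By maximality, each $v\in b\,\cC_b$ can be
written as $v=u+w+y$ with
\[
 u\in V\cap(N-1)b\,\cC_b,\qquad\|w\|\le32Nb_1,\qquad\|y\|_K\le4N/P .
\]
In particular $w+y\in Nb\,\cC_b=N(K\cap b^2K^\circ)$. This implies both
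$\|w\|_K\le N+1$ and $\ip{y}{w+y}\le4N^2b^2/P$. The latter gives
\[
 \|y\|\le\|w\|+2Nb/\sqrt P\le34Nb/\sqrt P\le b/(12L).
\]
Since also $\|y\|_K\le1/(12L)$, the lemma follows.
\end{proof}

\paragraph{Upper bound on the type constant:}
For a symmetric compact convex set $X$, let $\tau(X)$ be the least $\tau$ such
that
\[
 \E\Big\|\sum_i\epsilon_ix_i\Big\|_K^2\le\tau^2\sum_i\|x_i\|_X^2
\]
for all families of $4^L$ vectors in $\spn X$, where the $\epsilon_i$ are
independent random signs. By conditioning, the same inequality holds for up to
$4^L$ independent symmetric random vectors, with expectations on the right. The
function $\tau$ is monotone, positively homogeneous, and subadditive under
Minkowski sums. By John's theorem, $\tau(K\cap V)\le\sqrt{\dim V}$.

We also have $T_2(K)\le\tau(K)$. Indeed, the law of $\sum_iZ_ix_i$ depends only
on $\sum_ix_ix_i^\top$. Minimize $\sum_it_i\|x_i\|_K^2$ over weights $t_i\ge0$
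that preserve this matrix. A basic optimal solution has at most $d^2\le4^L$
nonzero weights, so that many vectors suffice.

Write $\tau_b=\tau(K\cap b\B)$. Then $\tau_b\le1$ for $b\le r$, and
$\tau_b=\tau(K)$ for $b\ge R$. Moreover $\tau_{ab}\le a\tau_b$ for $a\ge1$. We
claim that
\begin{equation}\label{eq:tree}
 \tau_b\le1+6L\,\tau(b\,\cC_b).
\end{equation}
The proof adapts the dyadic argument of Enflo, Lindenstrauss and
Pisier~\cite{ELP}. Let $\sum_i\|x_i\|_{K\cap b\B}^2=1$. Attach three random
vectors $z,y,v$ to each node of a complete binary tree with $4^L$ leaves. At leaf
$i$, put $z=\epsilon_ix_i$. At an internal node, let $z$ be the sum of the
vectors $y$ of its two children. At every node, put $y=p_b(z)$ and $v=z-y$. Then
\[
 \sum_i\epsilon_ix_i=y_{\rm root}+\sum_{\rm nodes}v .
\]
Vectors at different nodes of equal height are independent, and they are
symmetric because $p_b$ is odd. By \eqref{eq:prox} and induction, sums over the
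nodes of any one height satisfy
\[
 \sum\E\|z\|^2\le b^2,\qquad\sum\E\|y\|_K^2\le1,\qquad\sum\E\|z\|_K^2\le2 .
\]
By \eqref{eq:optimal} and \eqref{eq:prox}, $v\in2\|z\|_K\,b\,\cC_b$. So each of
the $2L+1$ heights contributes at most $2\sqrt2\,\tau(b\,\cC_b)$ to the root mean
square $K$-norm of the sum, and $y_{\rm root}$ contributes at most $1$. This
proves \eqref{eq:tree}.

In the setting of Lemma~\ref{lem:split}, inequality \eqref{eq:tree} gives
\[
 \tau_b\le1+6L\big(N^{3/2}+32N\tau_{b_1}\big)+\tau_b/2 ,
\]
so $\tau_b\le P\max\{1,\tau_{b_1}\}$. Hence
\begin{equation}\label{eq:gap-type}
 \tau_{b_2}\le P^2\max\{1,\tau_{b_1}\}.
\end{equation}
For a gap with $b_2<P^2b_1$, inequality \eqref{eq:gap-type} is immediate.

Now move from the largest scale at most $r$ to the smallest scale at least $R$.
We cross at most $k$ intervals of ratio $G$ and at most $k+1$ gaps. Thus
$T_2(K)\le G^kP^{2k+2}$. The set $\cC_b$ for $K^\circ$ equals the set $\cC_{1/b}$
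for $K$, so the same bound holds for $T_2(K^\circ)$. By \eqref{eq:kwapien}, there
is an ellipsoid $E$ with
\[
 E/D_0\subset K\subset E,\qquad D_0=G^{2k}P^{4k+4}.
\]

\paragraph{Location of the axes:}
For a scale $a$, let $V_a$ be the span of the axes of $E$ with length in
$[a,2a)$, and suppose that $V_a\ne\{0\}$. For $z\in V_a\cap\B$ we have
$\|z\|_K\le1/\max\{a/D_0,r\}$ and $\|z\|_{K^\circ}\le\min\{2a,R\}$. Let $b_1$ be
the largest scale at most $\max\{a/D_0,r\}/8$, and let $b_2$ be the smallest
scale at least $64\min\{2a,R\}$. Then $b_1<b_2\le2^Lb_1$. By \eqref{eq:optimal}
and \eqref{eq:prox},
\[
 \|z-p_{b_1}(z)\|\le1/8,\qquad
 \|p_{b_2}(z)\|^2\le\ip{z}{p_{b_2}(z)}\le\|z\|_{K^\circ}/b_2\le1/64 .
\]
If $[b_1,b_2)$ is a gap, then \eqref{eq:cover} covers $V_a\cap\B$ by at most $H$
balls of radius $3/8$, so $\dim V_a\le\log_2H<N$. All axes have length in
$[r,D_0R]$, so this case accounts for at most $N(L+\log_2D_0)$ axes in total. We
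declare these exceptional.

Otherwise $[b_1,b_2)$ contains a thick scale, which belongs to one of the
intervals $[s,Gs)$. The axes in $V_a$ then have length in $[s/256,\,32D_0Gs]$.
Lengthen each such axis to the right endpoint of this interval. The resulting
ellipsoid shows that $K$ is
\[
 \big(k,\ N(L+\log_2D_0),\ 2^{13}GD_0^2\big)\text{-ellipsoidal}.
\]
Since $N,P\le(ML)^C$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof-rate}
The construction combines recursion over scales, as in~\cite{Kelner}, with
aggregation of subgradients~\cite{Wolfe} and space dilation~\cite{Shor}. A moving
target replaces the unknown optimal value, in the spirit of~\cite{HK}.

For $\Delta\in[\Delta_n,\Delta_0]$ we first note that
\begin{equation}\label{eq:localize}
 f_n(\theta)\le f_n(\theta^*)+\Delta/2\quad\Longrightarrow\quad\theta\in S_\Delta .
\end{equation}
Indeed, such a point lies in $S_{\Delta_0}$. If
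$\Delta'=f(\theta)-f(\theta^*)$ exceeded $\Delta$, then (G.1) and (G.2) at level
$\Delta'$ would give $f_n(\theta)-f_n(\theta^*)\ge\Delta'-\Delta'/256>\Delta/2$.

Epoch $t$ works at level $\Delta=(3/4)^t\Delta_0$. We maintain the invariant
$f_n(\theta_n^t)\le f_n(\theta^*)+\Delta/4$. Translate so that $\theta_n^t=0$,
and put
\[
 F=2+16(f_n-f_n(0))/\Delta .
\]
The epoch \emph{succeeds} as soon as it evaluates a point with $F<1$, and that
point becomes $\theta_n^{t+1}$. If it finishes or exhausts its budget without
success, then $\theta_n^{t+1}=\theta_n^t$. We prove the following statement:
\begin{equation}\label{eq:goal}
 \text{if $\Delta\ge\Delta_n$ and $F(\theta^*)<-1$, the epoch succeeds within
 the stated budget.}
\end{equation}
Either success or $F(\theta^*)\ge-1$ gives
$f_n(\theta_n^{t+1})\le f_n(\theta^*)+3\Delta/16$. So \eqref{eq:goal} carries the
invariant to the first level below $\Delta_n$. Since $f_n(\theta_n^t)$ never
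increases, \eqref{eq:localize} then yields the theorem.

\paragraph{Cuts:}
Take the ellipsoid associated with $K_\Delta$, double it, and round its semi-axes
up to scales. This gives an ellipsoid $\cE$ with
$2K_\Delta\subset\cE\subset4DK_\Delta$. It is used only in the analysis. Write
$|\cdot|$ for its norm and $|\cdot|_*$ for the dual norm, and put
\[
 \phi(z)=\max\{1,|z|\},\qquad\chi=71\kappa D .
\]
By \eqref{eq:localize}, we have $0\in\{F\le6\}\subset S_\Delta\subset\cE$. For
$w\in S_\Delta$, let $\ell(x)=F(w)+\ip{\nabla F(w)}{x-w}$ be the tangent at $w$.
Convexity of $f$ and the two assumptions give
$\|\nabla\ell\|_{K_\Delta^\circ}\le17\kappa$, and $\ell\le F+1/4$ on $S_\Delta$.
In particular $\ell(0)\le9/4$. A \emph{cut} is a convex combination of such
tangents and the zero function. Every cut satisfies
\begin{equation}\label{eq:cut}
 \ell\le\chi\phi,\qquad|\nabla\ell|_*\le\chi ,
\end{equation}
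and, under the hypothesis of \eqref{eq:goal}, also $\ell(\theta^*)\le0$.

Given any $z$, the \emph{base oracle} either succeeds or returns a cut with
$\ell(z)\ge\phi(z)$. If $1\le F(z)\le6$, it returns the tangent at $z$. If
$F(z)>6$, it finds $w=z/a$ with $a>1$ and $5\le F(w)\le6$, and returns the
tangent at $w$. In that case
\[
 \ell(z)=F(w)+(a-1)(F(w)-\ell(0))\ge a\ge\phi(z).
\]
Bisection finds $w$ with $O(L+\log\kappa)$ evaluations. This is because $F>6$
outside $2R\B$, while $F\le6$ within distance $r/(17\kappa)$ of any point where
$F<5$.

For $\lambda>0$ define $\phi_\lambda(z)=\min_w\{\phi(w)+\lambda\|z-w\|\}\ge1$. If
$\mu\le\lambda$, then $\phi_\mu(z)\le\phi_\lambda(w)+\mu\|z-w\|$. By
\eqref{eq:cut}, a cut with $\|\nabla\ell\|\le\lambda$ satisfies
$\ell\le\chi\phi_\lambda$. For $\mu\le\lambda$ and $0<\beta\le1$, a
\emph{$(\lambda,\mu,\beta)$-oracle} is a routine that, given $z$, returns a cut
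$\ell_z$ with
\[
 \|\nabla\ell_z\|\le\lambda,\qquad v(z):=\ell_z(z)\ge\beta\phi_\mu(z).
\]
A success, or a stall as defined below, interrupts all running routines. Fix an
accuracy $\xi\in(0,1/10]$.

\begin{lemma}[Polyak steps]\label{lem:polyak}
Given a $(\lambda,\nu,\beta)$-oracle, a point $z$ and $0<\mu\le\nu$, one can use
$\lceil4\lambda^2/(\xi\mu)^2\rceil$ calls to find a point $w$ and a cut $\ell$
with
\[
 \|\nabla\ell\|\le\mu,\qquad\ell(z)\ge(1-\xi)\big(v(w)+\mu\|w-z\|\big).
\]
In particular, this routine is a $(\mu,\mu,(1-\xi)\beta)$-oracle.
\end{lemma}

\begin{proof}
Start at $w_1=z$. Put $V_i=v(w_i)+\mu\|w_i-z\|$, and let $g_i$ be a subgradient
of $\ell_{w_i}+\mu\|\cdot-z\|$ at $w_i$. Update
\[
 w_{i+1}=w_i-\eta_ig_i,\qquad\eta_i=\xi V_i/(2\lambda)^2 .
\]
This is a damped Polyak step with $\|g_i\|$ replaced by its upper bound
$2\lambda$. For every $x$ we have
$\ip{g_i}{w_i-x}\ge V_i-\ell_{w_i}(x)-\mu\|x-z\|$. Expanding squared distances
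gives
\[
 \sum_i\eta_i\ip{g_i}{w_i-x}\le\tfrac12\|x-z\|^2+\tfrac\xi2\sum_i\eta_iV_i .
\]
Let $w$ be an iterate with the least $V_i$, put $\Gamma=(1-\xi/2)\min_iV_i$, and
let $\bar\ell$ be the average of the $\ell_{w_i}$ with weights $\eta_i$. Since
$\sum_i\eta_i\ge\Gamma/(\xi\mu^2)$, we obtain
\[
 \bar\ell(x)+\mu\|x-z\|+\frac{\xi\mu^2}{2\Gamma}\|x-z\|^2\ge\Gamma
 \qquad\text{for all }x .
\]
Put $g=\nabla\bar\ell$. If $\|g\|\le\mu$, take $x=z$ and return $\bar\ell$.
Otherwise take $x=z-\Gamma g/(\mu\|g\|)$, which gives
$\bar\ell(z)\ge\Gamma\|g\|/\mu-\xi\Gamma/2$, and return $(\mu/\|g\|)\bar\ell$.
\end{proof}

The next routine lowers the slope at a cost that is logarithmic in the reduction.

\begin{lemma}[Crossing a gap]\label{lem:cross}
Suppose that a $(\lambda,\lambda,\beta)$-oracle with $\beta\ge1/2$ is given. Let
$0<\nu\le\lambda$ and $\Omega=48\chi/\xi^4$. There is a routine, making at most
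$(\chi/\xi)^C(1+\log(\lambda/\nu))$ calls, that either answers as an
$(\Omega\nu,\nu,(1-4\xi)\beta)$-oracle or \emph{stalls}. A stall occurs only if
$\nu<\lambda$, and it outputs a unit vector $e$ with
\begin{equation}\label{eq:stall}
 |e|_*\le2\chi/\nu,\qquad\min_{x+y=e}\{|x|/\lambda+\|y\|\}\le3\xi .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=\xi^3\lambda/(24\chi)$ and $\alpha=2\nu/\mu$, so that
$\alpha\lambda=\xi\Omega\nu$. If $\alpha\ge\xi$, then $\lambda\le\Omega\nu$ and
the given oracle suffices. So assume that $\alpha<\xi$, and let $z$ be the input.

Start with $w=z$. Apply Lemma~\ref{lem:polyak} at $w$ with parameter $\mu$,
obtaining a point $w'$ and a cut $\ell$. Put $V=v(w')+\mu\|w'-w\|$. If
$V\le v(w)/2$, replace $w$ by $w'$ and repeat. The values $v(w)$ at least halve
each time, so $\|w-z\|\le v(z)/\mu$ throughout. Equivalently,
\begin{equation}\label{eq:drift}
 2\nu\|w-z\|\le\alpha v(z).
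\end{equation}
If at some time $v(w)\le\alpha v(z)/2$, return $\alpha\ell_z$. This answer is
valid because $\alpha v(z)\ge v(w)+\nu\|w-z\|\ge\beta\phi_\nu(z)$. Otherwise,
after at most $1+\log_2(\mu/\nu)$ rounds, we have
\[
 \|\nabla\ell\|\le\mu,\qquad\ell(w)\ge(1-\xi)V,\qquad
 V\ge\max\{v(w)/2,\ \beta\phi_\mu(w)\}.
\]

Put $\rho=6\chi v(w)/(\xi\lambda)$. While $g=\nabla\ell$ has norm greater than
$\nu$, do the following. Set $e=-g/\|g\|$, and let $\ell'$ be the answer of the
oracle at $w+\rho e$. If $\ip{\nabla\ell'}{e}<\xi\lambda$, stall and output $e$.
Otherwise add $(\xi\|g\|/\lambda)\ell'$ to $\ell$.

Each addition multiplies $\|g\|^2$ by at most $1-\xi^2$. So there are at most
$1+2\xi^{-2}\log(\mu/\nu)$ additions, and their coefficients sum to at most
$2\mu/(\xi\lambda)=\xi^2/(12\chi)$. Since $\ell'(w)\ge-\lambda\rho$, they lower
$\ell(w)$ by at most $\xi v(w)/2\le\xi V$ in total. If the loop ends without a
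stall, return $(\ell+\alpha\ell_z)/(1+2\xi)$. This is a cut, and its slope is at
most $\nu+\xi\Omega\nu\le\Omega\nu$. By \eqref{eq:drift},
\[
 \ell(z)+\alpha v(z)\ge(1-2\xi)\beta\phi_\mu(w)+\nu\|w-z\|
 \ge(1-2\xi)\beta\phi_\nu(z),
\]
so its value at $z$ is as required.

At a stall, $\ell/2$ is a cut and $\|g\|>\nu$. This gives the first bound in
\eqref{eq:stall}. For the second, we have $\phi_\lambda(w)\le2v(w)$ and
\[
 \tfrac12\phi_\lambda(w+\rho e)\le\ell'(w+\rho e)
 \le\chi\phi_\lambda(w)+\xi\lambda\rho .
\]
Thus $\phi_\lambda(w+\rho e)+\phi_\lambda(w)\le6\chi v(w)+2\xi\lambda\rho
=3\xi\lambda\rho$. The function $\phi_\lambda$ dominates the norm
$u\mapsto\min_{x+y=u}\{|x|+\lambda\|y\|\}$, and the triangle inequality for that
norm finishes the proof.
\end{proof}

\paragraph{The epoch:}
Put
\[
 J=L+\lceil\log_2D\rceil,\qquad\xi=1/(20J),\qquad M=4Jm+1,
\]
where we may take $k$ and $m$ to be integers. The semi-axes of $\cE$ are among
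the at most $J$ scales in $[2r,4DR]$. A \emph{guess} is a list $b_1<\dots<b_l$
consisting of the smallest and the largest of these scales and at most $k$
others. There are at most $(J+1)^k$ guesses. At least one is \emph{correct},
meaning that it contains the lengths of all but $m$ axes.

For a given guess, put $\lambda_j=1/(2b_j)$ and, for $j\ge2$,
$\nu_j=\min\{\lambda_{j-1},2\chi/(\xi b_j)\}$. All axes have length at least
$b_1$, so the base oracle is a $(\chi/b_1,\lambda_1,1)$-oracle.
Lemma~\ref{lem:polyak} turns it into a $(\lambda_1,\lambda_1,1-\xi)$-oracle. For
$j=2,\dots,l$, apply Lemma~\ref{lem:cross} with $\nu=\nu_j$, and then
Lemma~\ref{lem:polyak} with $\mu=\lambda_j$. This gives a
$(\lambda_j,\lambda_j,1-5j\xi)$-oracle, and $1-5j\xi\ge3/4$.

An \emph{attempt} applies Lemma~\ref{lem:polyak} to the last of these oracles, at
$z=0$, with $\mu=\lambda_l/\sqrt{M+1}$. If the attempt stalls with output $e$, we
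change coordinates by $x\mapsto(I+ee^\top)x$ and start a new attempt. The
ellipsoid $\cE$, the point $\theta^*$ and the base oracle are carried along by
this map, which preserves \eqref{eq:cut} and the inequality $\ell(z)\ge\phi(z)$.
We show below that no axis gets shorter, so the oracles remain valid. The epoch
tries every guess, each time starting from the original coordinates and making at
most $M$ attempts. It abandons a guess if an attempt returns a cut.

Each $j$ multiplies the number of calls by at most $(\chi J)^C$, and the last
application of Lemma~\ref{lem:polyak} multiplies it by $O(MJ^2)$. The epoch
therefore makes at most $(m+1)^2(\kappa DL)^{C(k+1)}$ evaluations. The coordinate
changes and the nested routines cost $O(d(M+J))$ operations per evaluation.

\paragraph{Upper bound on the number of stalls:}
Consider a correct guess. Write $|g|_*^2=g^\top\Sigma g$, and let
$a_1\le\dots\le a_d$ be the semi-axes of $\cE$. A change of coordinates replaces
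$\Sigma$ by $(I+ee^\top)\Sigma(I+ee^\top)$. This matrix has the same eigenvalues
as $\Sigma+3\Sigma^{1/2}ee^\top\Sigma^{1/2}$. Hence no $a_i$ decreases, and
$\Psi_s=\sum_i\log(a_i^2+s^2)$ increases by $\log(1+3q_s)$, where
\[
 q_s=e^\top\Sigma(\Sigma+s^2I)^{-1}e .
\]
The quantity $q_s$ is nonincreasing in $s$, and
\[
 q_0=1,\qquad q_s\le|e|_*^2/s^2,\qquad
 1-q_s=\min_{x+y=e}\{s^2|x|^2+\|y\|^2\}.
\]
A stall at stage $j$ has $\nu_j=2\chi/(\xi b_j)$. So \eqref{eq:stall} gives
$|e|_*\le\xi b_j$, and
\[
 q_s\ge1-9\xi^2\quad\text{for }s\le2b_{j-1},\qquad
 q_s\le\xi^2\quad\text{for }s\ge b_j .
\]
This has two consequences. First, $\Psi_{b_l}-\Psi_0=\sum_i\log(1+b_l^2/a_i^2)$
decreases by at least $\log4-3\xi^2\ge1$. Second, for each $b$ in the guess,
\[
 \Psi_b-\Psi_{2b}=\sum_i\psi_b(a_i),\qquad
 \psi_b(a)=\log\frac{a^2+b^2}{a^2+4b^2},
\]
increases by at most $3(q_b-q_{2b})\le27\xi^2$.

Suppose that $M$ stalls occur and move $a_i$ to $a_i'$. Put
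$u_i=\min\{1,\log(a_i'/a_i)\}$. The $i$th term of $\Psi_{b_l}-\Psi_0$ drops by at
most $2Ju_i$, so $M\le2J\sum_iu_i$. The function $\psi_b$ is increasing, and its
derivative in $\log a$ is at least $1/3$ when $0\le\log(a/b)\le1$. So the axes
that start at length $b$ contribute at most $81\xi^2M$ to $\sum_iu_i$. The
exceptional axes contribute at most $m$. Therefore
\[
 M\le2J(m+81l\xi^2M)\le2Jm+M/2,
\]
which contradicts the choice of $M$. Hence some attempt does not stall.

That attempt must succeed. If it did not, it would return a cut with
$\ell(0)\ge1/2$ and $\|\nabla\ell\|\le\lambda_l/\sqrt{M+1}$. Since
$\ell(\theta^*)\le0$, this forces $\|\theta^*\|^2\ge(M+1)b_l^2$ in the current
coordinates. But $|\theta^*|\le1$, so initially $\|\theta^*\|\le b_l$. Each
change of coordinates adds $3\ip{e}{\theta^*}^2\le3\xi^2b_l^2$ to
$\|\theta^*\|^2$, and there are fewer than $M$ changes. This contradiction proves
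\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{sec:proof-universal}
For part (a), insert the values of $k,m,D$ from Theorem~\ref{thm:structure} into
Theorem~\ref{thm:rate}.

In part (b) we have $L=O(\log n)$, so $\log^{21}n\ge L^{20}$ for large $n$. Thus
(i) implies (ii) by Theorem~\ref{thm:structure}. Next, a convex function in
$\mathcal F(K,\kappa)$ is $\kappa$-Lipschitz in the norm $\|U\cdot\|_K$. It
therefore satisfies (G.1) with $K_\Delta=\Delta U^{-1}K$, and (G.2) with $f_n=f$.
If $f(0)>0$, take $\Delta_0=4f(0)$ and $\Delta_n=f(0)/2$. This increases $L$ by
$3$, and eight epochs halve the loss. So (ii) implies (iii) by
Theorem~\ref{thm:rate}. Finally, (iii) with $a=21$ implies (i). \qed

\section{Discussion}\label{sec:discussion}
We have characterized the shapes of level sets on which a deterministic gradient
method can make constant progress in polylogarithmically many steps, and we have
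shown that nested Polyak steps reach the statistical radius on all of them. The
homogeneous losses of~\cite{Ren} are the case of one cluster and no outliers. The
results have three main limitations.

First, the exponents are not sharp. A tailored method with cost $\kappa^A$ is
matched at cost $\kappa^{O(A^3)}$, and we do not know whether $\kappa^{O(A)}$ is
possible. The constants are large, so the method establishes what is achievable
and is not meant for direct use.

Second, the necessity result concerns deterministic methods and allows a
polylogarithmic distortion of the shape. Its hard instances are nonsmooth and
have the same shape at every level. It does not exclude faster methods that use
randomness, higher-order smoothness, or relations between different levels.

Finally, the population loss is assumed to be convex. Over-specified matrix
factorization and factor analysis have curved valleys, and a characterization
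covering them would have to account for curvature as well as shape.

\appendix
\section{Proofs for the examples}\label{app}

\subsection{Proof of Corollary~\ref{cor:lp}}
Put $\omega=1/2-1/p$ and $\kappa=L^{20}$. We may assume that $\Q(K,\kappa)$ is
finite, and we define $A$ by $\kappa^A=\max\{\Q(K,\kappa),\kappa\}$. Let $k,M,G$
be as in Lemma~\ref{lem:thick}.

Let $b$ be a scale in $[(2M)^\omega,d^\omega]$, and put
$s=\lfloor b^{1/\omega}\rfloor\in[2M,d]$. Intersect the cube $[-1,1]^s$ with any
subspace of codimension at most $M$. An extreme point $x$ of the intersection has
at least $s-M\ge s/2$ coordinates equal to $\pm1$. The unit vector $e=x/\|x\|$
satisfies $\|e\|_K\le\sqrt2s^{-\omega}\le3/b$ and, by H\"older's inequality,
$\|e\|_{K^\circ}\le s^\omega\le b$. Hence $b$ is $M$-thick.

Lemma~\ref{lem:thick} now gives $(d/(2M))^\omega\le2G^k$, so
$d^\omega\le\kappa^{CA}$. Since $\kappa$ is polylogarithmic in $d$, the claim
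follows. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}
In this proof, constants depend on $k$ and $q$. Let $u_j\ge0$ and $v_j\ge1$ be
the mean and the variance of $Z^{q_j}$ for a standard normal $Z$. Since the
blocks $P_jX$ are independent,
\[
 f(\theta)-f(0)=\frac12\sum_jv_j\|P_j\theta\|^{2q_j}
 +\frac12\Big(\sum_ju_j\|P_j\theta\|^{q_j}\Big)^2 ,
\]
which is convex. Put
$K_\Delta=\{x:\|P_jx\|\le(2\Delta)^{1/(2q_j)}\text{ for all }j\}$. This body is
$(k,0,\sqrt k)$-ellipsoidal, and
$S_\Delta\subset K_\Delta\subset\frac12S_{\kappa\Delta}$ for a constant $\kappa$.
By convexity, (G.1) holds.

Let $\varepsilon_1$ be the largest operator norm among the tensors
$n^{-1}\sum_i\varepsilon^{(i)}X_i^{\otimes q_j}$, where $\varepsilon^{(i)}$ is
the noise in observation $i$. Let $\varepsilon_2$ be the largest operator norm
among the tensors
$n^{-1}\sum_iX_i^{\otimes(q_j+q_l)}-\E X^{\otimes(q_j+q_l)}$. Expanding the
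squared residuals gives, for all $\Delta>0$,
\[
 \sup_{\theta\in K_\Delta}\|\nabla(f_n-f)(\theta)\|_{K_\Delta^\circ}
 \le C(\varepsilon_1\sqrt\Delta+\varepsilon_2\Delta).
\]
Chebyshev's inequality in the Frobenius norm gives
$\varepsilon_2\le C\sqrt{d^{2q}/(n\delta)}$ with probability at least
$1-\delta/2$. Our condition on $n$ makes this a sufficiently small constant.
Condition on such a design. For each unit vector $x$, the variable
$n^{-1}\sum_i\varepsilon^{(i)}(X_i^\top x)^{q_j}$ is centered Gaussian with
variance at most $C/n$. A union bound over a net of constant mesh gives
$\varepsilon_1\le C\sqrt{(d+\log(1/\delta))/n}$ with probability at least
$1-\delta/2$.

The gradient bound in (G.2) therefore holds for every
$\Delta\ge\Delta_n:=C(d+\log(1/\delta))/n$. Integrating it along segments from
$0$ gives the localization condition in (G.2), and also the initialization
condition when $\Delta_0$ is a large constant. Here $L=O(\log n)$, so
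Theorem~\ref{thm:rate} places the iterates in $S_{\Delta_n}\subset K_{\Delta_n}$
after $(\log n)^{C'}$ evaluations. \qed

\begin{thebibliography}{99}
\small
\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the
preconditioned conjugate gradient method. \emph{Numer. Math.}, 48:499--523, 1986.
\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An
Introduction}. Springer, 1976.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. A short proof of near-linear
convergence of adaptive gradient descent under fourth-order growth and convexity.
arXiv:2604.13393, 2026.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with
adaptive stepsize converges (nearly) linearly under fourth-order growth.
\emph{Math. Program.}, 2025. arXiv:2409.19791.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.
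\bibitem{ELP} P.~Enflo, J.~Lindenstrauss, and G.~Pisier. On the ``three space
problem''. \emph{Math. Scand.}, 36:199--210, 1975.
\bibitem{HK} E.~Hazan and S.~Kakade. Revisiting the Polyak step size.
arXiv:1905.00313, 2019.
\bibitem{He} C.~He, W.~Gao, B.~Jiang, M.~Udell, and S.~Zhang. New results on the
Polyak stepsize: Tight convergence analysis and universal function classes.
arXiv:2512.06231, 2025.
\bibitem{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and
H.~Yuan. Big-step-little-step: Efficient gradient methods for objectives with
multiple scales. In \emph{COLT}, 2022. arXiv:2111.03137.
\bibitem{Kwapien} S.~Kwapie\'n. Isomorphic characterizations of inner product
spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.},
44:583--595, 1972.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
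\bibitem{Polyak} B.~T.~Polyak. Minimization of unsmooth functionals. \emph{USSR
Comput. Math. Math. Phys.}, 9(3):14--29, 1969.
\bibitem{Ren} T.~Ren, F.~Cui, A.~Atsidakou, S.~Sanghavi, and N.~Ho. Towards
statistical and computational complexities of Polyak step size gradient descent.
arXiv:2110.07810, 2021.
\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable
Functions}. Springer, 1985.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of
online mirror descent. In \emph{NIPS}, 2011.
\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge
University Press, 2006.
\bibitem{TJ} N.~Tomczak-Jaegermann. \emph{Banach--Mazur Distances and
Finite-Dimensional Operator Ideals}. Longman, 1989.
\bibitem{Wolfe} P.~Wolfe. A method of conjugate subgradients for minimizing
nondifferentiable functions. \emph{Math. Program. Study}, 3:145--173, 1975.
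\end{thebibliography}
\end{document}
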